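\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\clip}{\operatorname{clip}}

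\title{Deep Ritz Methods with Square Function Quadrature:\\
Error Analysis without Gradient Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for the deep Ritz method (DRM) typically either assume a uniform bound on the gradients of the trial networks or grow exponentially with their depth. We remove both restrictions by changing the quadrature. Part of $|\nabla u|^2$ is replaced by a dyadic square function along the coordinate lines through each sample point, which leaves the mean of the loss unchanged. For scalar, strongly convex energies with Lipschitz derivative on $C^2$ domains and boxes, with Neumann, Robin or penalized Dirichlet conditions, we prove an oracle inequality in a truncated $H^1$ distance. For logistic or tanh networks of depth $\cD$ with $\fn$ nonzero weights bounded by $B$, its statistical term is of order $\fn\cD\log(2d\fn BN)/N$ for $N$ samples and contains no penalty parameter. With difference quotients in place of gradients, $O(d\log N)$ function values per sample suffice, and the inequality holds for every trial class of finite pseudo-dimension, hence for networks with arbitrary weights. Convergence requires no regularity of the solution beyond $H^1$. We also show that such an inequality fails for the usual quadrature, and that no nonadaptive rule with finitely many points can dispense with the truncation.
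\end{abstract}

\section{Introduction}

Mesh-based solvers for elliptic equations become impractical as the dimension grows. The deep Ritz method (DRM) of E and Yu \cite{EYu} avoids the mesh in two steps. It replaces the finite element space by a class of neural networks, and it replaces the integrals in the energy by averages over random points. The standard model problem is
\begin{equation}\label{model}
-\triangle u+wu=f\ \text{ in }\Omega,\qquad \alpha u+\beta\,\partial_nu=g\ \text{ on }\partial\Omega .
\end{equation}
The choice $\alpha=0$ gives the Neumann condition. The choice $\alpha=1$, $g=0$ with small $\beta$ gives the penalized Dirichlet condition.

The second step is delicate. In least squares regression with clipped outputs, the number of samples needed is governed by the number of parameters and the depth, and the size of the weights enters at most through a logarithm. The Ritz energy behaves differently. A network can pass from one value to another across a layer so thin that it contains no sample. The sampled energy does not charge for this layer, and the method may then prefer such a network to the true solution. Large weights or large depth make these layers available.

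\subsection{Related works and contributions}

Jiao, Lai, Lo, Wang and Yang \cite{JLLWY} analyzed DRM for \eqref{model} with logistic and tanh networks of depth $\cD$ having $\fn$ nonzero weights bounded by $B$. They asked how the architecture should be chosen, and whether $H^2$ regularity of the solution is enough. Their bound on the statistical error is, up to lower order factors,
\begin{equation}\label{old}
\beta^{-1}(\fn B)^{2\cD}N^{-1/2}.
\end{equation}
It leads to $N=\epsilon^{-Cd\log(d+1)}$ samples for accuracy $\epsilon$. Powers $B^{\cD}$ also appear in the recent survey \cite{JWYZ}. Other analyses restrict the class so that the trial functions and their gradients are uniformly bounded. This is done for two-layer networks in \cite{LLW} and for deep networks in \cite{DJLLY,LCLYB,XLH}, and the last two papers obtain fast rates. The error caused by the boundary penalty is studied in \cite{JLLWY,MZ}.

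Some restriction is needed for the usual loss. Rivera, Taylor, Omella and Pardo \cite{RTOP} exhibited networks that exploit the quadrature, and Langer \cite{Langer} proved that the discrete problem is ill posed. Proposed remedies include mesh-based stochastic rules in low dimension \cite{TP}, finite element quadrature \cite{Makridakis}, exact integration of ReLU-type networks \cite{BBMPZ}, and a derivative-free semigroup loss at one fixed length scale \cite{LiYing}.

\textbf{This leaves two questions. Can the Ritz energy be sampled, without a mesh, so that the method is reliable once the number of samples exceeds the complexity of the class, however steep its members are? How much regularity must the solution then have?}

We answer both. To the usual integrand we add a multiple of
\begin{equation}\label{added}
S(u)(x)^2-|\nabla u(x)|^2 .
\end{equation}
To compute $S(u)(x)^2$, take the chord of $\Omega$ through $x$ in a coordinate direction and bisect it repeatedly, always keeping the half that contains $x$. Add the square of the mean slope of $u$ on the chord to the squares of the successive changes of mean slope, and sum over the directions. By Parseval's identity, \eqref{added} has mean zero. A thin layer is now detected by the samples on the chords that cross it, and not only by the samples inside it. The boundary integral is evaluated at the ends of the same chords.

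We consider scalar energies whose integrand is strongly convex with Lipschitz derivative, on domains with a chord constant $\kappa$, such as $C^2$ domains and boxes. These are assumptions (F) and (G) of Section \ref{sec:drm}. With $u^*$ the minimizer, the error is measured by
\[
e_\tau(u,\nabla u)^2=\frac1{|\Omega|}\int_\Omega\min\big\{\tau,\ |u-u^*|^2+|\nabla u-\nabla u^*|^2\big\}\,dx .
\]
Let $\hu$ be the output of a solver. Let $\cE_{app}$ be the least excess energy in the trial class, and $\cE_{opt}$ the optimization error. Our contributions are the following.

\begin{itemize}
\item \emph{An oracle inequality} (Theorem \ref{main}). For example, suppose that the solution of \eqref{model} lies in $W^{2,\infty}$, with first and second derivatives bounded by $T\ge1$. For the networks of \cite{JLLWY} and every $\tau\ge C_0d^3\kappa^2T^2$,
\[
\E\, e_\tau(\hu,\nabla\hu)^2\le C\Big(\cE_{app}+\E\cE_{opt}+\tau\,\frac{\fn\cD\log(2d\fn BN)}{N}\Big).
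\]
The constants $C_0$ and $C$ depend only on the upper and lower bounds of $w$. In contrast with \eqref{old}, the last term is linear in the depth, logarithmic in $B$, and free of the factor $\beta^{-1}$.

\item \emph{Arbitrary weights} (Theorem \ref{main}, case (P2)). If the gradient is replaced by a difference quotient, in the loss and in the error, then $\lceil\log_4N\rceil$ bisections suffice. The inequality then holds for every class of continuous $H^1$ functions of pseudo-dimension at most $V$, with last term $\tau V\log(2d\kappa N)/N$.

\item \emph{Convergence without regularity} (Corollary \ref{consistent}). For every energy as above, including those with merely measurable coefficients, the truncated error tends to zero whenever $\cE_{app}$, $\E\cE_{opt}$ and the ratio of complexity to sample size do. For \eqref{model} on a smooth domain, with $f,w$ bounded and $g$ Lipschitz, $\epsilon^{-(d+2+\delta)}$ samples suffice for all three boundary conditions and any $\delta>0$ (Theorem \ref{rates}). There the output and its gradient are clipped at a fixed level.

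\item \emph{Limits} (Proposition \ref{sharp}). For the usual quadrature the inequality fails on a class of two functions. For every nonadaptive rule with finitely many points, the truncation is necessary. Over all finite classes, our statistical term is optimal up to the number of function values per sample.
\end{itemize}

Table \ref{tab} gives a comparison. The results concern the modified loss, and we do not estimate $\cE_{opt}$.

\begin{table}[ht]
\centering\small
\caption{Bounds on the statistical error, up to logarithms and constants. In the last two rows the error is truncated, and $u^*\in H^1$ is enough for convergence.}\label{tab}
\begin{tabular}{llll}
\toprule
Paper & Restriction on the trial class & Solution & Statistical term\\
\midrule
\cite{LLW} & two layers, normalized weights & Barron class & $(\text{complexity}/N)^{1/2}$\\
\cite{DJLLY} & $u$ and $\nabla u$ uniformly bounded & $C^2$ & $(\text{complexity}/N)^{1/2}$\\
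\cite{LCLYB} & $u$ and $\nabla u$ uniformly bounded & bounded gradient & $\text{complexity}/N$\\
\cite{JLLWY} & weights bounded by $B$ & $H^2$ & $\beta^{-1}(\fn B)^{2\cD}N^{-1/2}$\\
\midrule
This paper & weights bounded by $B$ & $W^{2,\infty}$ & $\fn\cD\log(2B)/N$\\
This paper & pseudo-dimension at most $V$ & $W^{2,\infty}$ & $V/N$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are classical. The changes of slope are the Haar coefficients of the derivative, or equivalently the hierarchical surpluses of sparse grid theory \cite{BG04}. Inspecting a function along a bisection path is an idea from monotonicity testing \cite{EKKRV}; see \cite{JR} for Lipschitz testing. The stopping time in Lemma \ref{key} is of the kind used for martingale square functions \cite{BG70}. That lemma plays the role of the small-ball and witness conditions in the theory of unbounded losses \cite{Mendelson,GM}. Those conditions are hypotheses on the trial class. Our main point is that, for the new quadrature, the required estimate holds on all of $H^1$. The last probabilistic step is the offset symmetrization of \cite{LRS}.

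Section \ref{sec:nn} collects facts about networks. Section \ref{sec:drm} defines the method and decomposes the error. Sections \ref{sec:app} and \ref{sec:sta} estimate the approximation and statistical errors. Section \ref{sec:rate} contains the main theorems, and Section \ref{sec:end} concludes.

\section{Neural Network}\label{sec:nn}

Let $\rho$ be the logistic function or $\tanh$. A network of depth $\cD$ is a function $u=A_{\cD}\mathbf f_{\cD-1}+b_{\cD}$, where $\mathbf f_0(x)=x$ and $\mathbf f_k=\rho(A_k\mathbf f_{k-1}+b_k)$. For $B\ge1$, let $\cN_\rho(\cD,\fn,B)$ be the class of real-valued networks of depth at most $\cD$ with at most $\fn$ nonzero weights and biases, all in $[-B,B]$. Nets of a set are taken inside that set. We write $\clip_R$ for the nearest point projection onto the centered Euclidean ball of radius $R$, in any dimension.

The first lemma is the Lipschitz parameterization of \cite[Section 5]{JLLWY} with one more derivative.

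\begin{Lemma}\label{net}
Let $G=10\fn B$. Every $u\in\cN_\rho(\cD,\fn,B)$ satisfies $|\partial_i^2u|\le G^{2\cD}$ on $[0,1]^d$. For $0<\eta\le1$, the class has an $\eta$-net for the norm $\max_i\sup_{[0,1]^d}\max\{|u|,|\partial_iu|,|\partial_i^2u|\}$ whose cardinality has logarithm at most $C\fn\cD\log(2d\fn B/\eta)$.
\end{Lemma}

\begin{proof}
After deleting neurons without outgoing weights, each hidden layer has at most $\fn$ neurons. Hence there are at most $\cD(1+\cD(\fn+d+1)^2)^{\fn}$ choices for the depth and the positions of the nonzero parameters. Fix one choice, and let $\theta$ be the vector of these parameters.

We claim that for $m=1,2,3$, each partial derivative of order $m$ in $(x,\theta)$ of a neuron in layer $k$ is bounded by $G^{mk}$. This is clear for $k=0$. Suppose it holds in layer $k-1$, whose neurons are bounded by $1$. Then the derivatives of order $m$ of a preactivation in layer $k$ are bounded by $\fn BG^{m(k-1)}$. The first three derivatives of $\rho$ are bounded by $2$, and the chain rule produces at most five terms. This gives the bound $10(\fn B)^mG^{m(k-1)}\le G^{mk}$.

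The claim gives the first assertion. It also shows that a parameter grid of spacing $\eta/(\fn G^{3\cD})$ yields an $\eta$-net. Counting grid points gives the second assertion.
\end{proof}

Subtracting a fixed function and composing with a monotone map do not increase the pseudo-dimension. Thus \cite[Theorem 12.2]{AB} has the following consequence.

\begin{Lemma}\label{pdim}
Let $\cP$ have pseudo-dimension at most $V\ge1$, let $u^*$ be a fixed function, and let $0<\eta\le R$. On any set of $m$ points, $\{\clip_R(u-u^*):u\in\cP\}$ has an $\eta$-net for the maximum norm with at most $(CmR/\eta)^V$ elements.
\end{Lemma}

For a fixed architecture with $\fn$ arbitrary real parameters, $V=O(\fn^4)$ for logistic and tanh networks \cite{KM}, and $V=O(\fn\cD\log\fn)$ for ReLU networks \cite{BHLM}.

\section{Deep Ritz Method and Error Decomposition}\label{sec:drm}

Let $\Omega\subset[0,1]^d$ be a Lipschitz domain with outer normal $n$. We write $\E_X$ for the mean over $\Omega$, and use the normalized norms
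\[
\|v\|^2=\E_X|v|^2,\qquad \|v\|_\partial^2=\frac1{|\Omega|}\int_{\partial\Omega}v^2\,ds .
\]
Let $\alpha\ge0$, $\beta>0$, $\gamma=\alpha/\beta$ and $g\in L^2(\partial\Omega)$. The energy is
\[
\cL(u)=\E_XF(X,u,\nabla u)+\frac1{\beta|\Omega|}\int_{\partial\Omega}\Big(\frac\alpha2u^2-gu\Big)ds .
\]
We make the following assumption, with constants $0<\mu\le\Lambda$.
\begin{itemize}
\item[(F)] $F(x,z)$ is measurable in $x$ and $C^1$ in $z\in\R^{1+d}$, with $F(\cdot,0)\in L^1$ and $\nabla_zF(\cdot,0)\in L^2$. The function $F(x,z)-\mu|z|^2$ is convex in $z$, and $\nabla_zF$ is $2\Lambda$-Lipschitz in $z$.
\end{itemize}
For \eqref{model} we always assume $f\in L^2$, $w\in L^\infty$ and $w\ge c_w>0$. Then $F(x,u,p)=\frac12|p|^2+\frac12wu^2-fu$ satisfies (F) with $2\mu=\min\{1,c_w\}$ and $2\Lambda=\max\{1,\|w\|_\infty\}$. One may also replace $|p|^2$ by $A(x)p\cdot p$, with $A$ bounded, measurable, symmetric and uniformly elliptic. Unless we say otherwise, constants $C,C_0,C_1$ depend only on $\mu$ and $\Lambda$.

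Under (F), $\cL$ has a unique minimizer $u^*\in H^1(\Omega)$. Put $(s^*,\sigma^*)=\nabla_zF(x,u^*,\nabla u^*)$ and $b^*=(g-\alpha u^*)/\beta$. For all $v\in H^1(\Omega)$,
\begin{gather}
\int_\Omega(\sigma^*\cdot\nabla v+s^*v)\,dx=\int_{\partial\Omega}b^*v\,ds,\label{EL}\\
\mu\big(\|v\|^2+\|\nabla v\|^2\big)\le\cL(u^*+v)-\cL(u^*)-\frac\gamma2\|v\|_\partial^2\le\Lambda\big(\|v\|^2+\|\nabla v\|^2\big).\label{coercive}
\end{gather}

\paragraph{Chords.}
Let $I_{i,0}(x)$ be the component of $\Omega\cap(x+\R e_i)$ that contains $x$. Denote its length by $h_i(x)\le1$ and its endpoints by $y_i^\pm(x)$. For almost every $x$ we have $\pm n_i(y_i^\pm)>0$. The area formula for the projection along $e_i$ gives
\begin{equation}\label{area}
\int_\Omega\frac{\varphi(y_i^+)+\varphi(y_i^-)}{h_i}\,dx=\int_{\partial\Omega}\varphi\,|n_i|\,ds .
\end{equation}
Define
\[
\cB[\varphi](x)=\sum_{i=1}^d\sum_\pm\frac{|n_i(y_i^\pm)|}{h_i}\,\varphi(y_i^\pm).
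\]
Since $\sum_in_i^2=1$, \eqref{area} shows that $\E_X\cB[\varphi]=|\Omega|^{-1}\int_{\partial\Omega}\varphi\,ds$. Our geometric assumption is that the weights in $\cB$ are bounded.
\begin{itemize}
\item[(G)] There is $\kappa\ge1$ such that $|n_i(y_i^\pm(x))|\le\kappa h_i(x)$ for all $i$ and almost every $x$.
\end{itemize}
Boxes with axis-parallel sides satisfy (G), and $\kappa=1$ for the unit cube. A $C^2$ domain with interior tangent balls of radius $r$ satisfies it with $\kappa=1/(2r)$, because the chord of the tangent ball has length $2r|n_i|$.

\paragraph{The square function.}
Divide each chord into $2^j$ equal pieces, and let $I_{i,j}(x)$ be the piece containing $x$. Let $M_{i,j}\varphi(x)$ be the mean of $\varphi$ over $I_{i,j}(x)$. Set $\Delta_{i,0}=M_{i,0}$ and $\Delta_{i,j}=M_{i,j}-M_{i,j-1}$. On each chord these are the Haar projections. So, for fixed $i$, the $\Delta_{i,j}$ are mutually orthogonal projections in $L^2(\Omega)$ whose sum is the identity. For a vector field $\psi$, write $M_j\psi=(M_{i,j}\psi_i)_i$ and $\Delta_j\psi=(\Delta_{i,j}\psi_i)_i$.

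Each $v\in H^1(\Omega)$ is identified with a representative that is absolutely continuous on almost every chord and equals its trace at the endpoints. We use the continuous representative when there is one. Let $\Pi_{i,j}v$ be affine on each $I_{i,j}$ and equal to $v$ at its endpoints. Fix $J\in\{0,1,\dots,\infty\}$ and define
\[
D_Jv=M_J\nabla v,\qquad E_{i,J}v=\frac{v-\Pi_{i,J}v}{|I_{i,J}|},\qquad
S(v)^2=\sum_{j=0}^J|\Delta_j\nabla v|^2+|E_Jv|^2 .
\]
For $J=\infty$ we set $\Pi_{i,\infty}v=v$, $D_\infty v=\nabla v$ and $E_\infty v=0$. Note that $M_{i,j}\partial_iv=\partial_i\Pi_{i,j}v$ is the difference quotient of $v$ over $I_{i,j}$. If $I_{i,j-1}(x)$ has endpoints $a,b$ and midpoint $m$, then
\begin{equation}\label{second}
|\Delta_{i,j}\partial_iv(x)|=\frac{|v(a)-2v(m)+v(b)|}{|b-a|}\qquad(j\ge1).
\end{equation}
In particular, this quantity is constant on $I_{i,j-1}(x)$. The \emph{stencil} of $x$ consists of $x$ and the endpoints of all $I_{i,j}(x)$ with $j\le J$. It has $d(J+2)+1$ points.

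\paragraph{The method.}
The loss at $x$ is
\begin{equation}\label{loss}
\ell(u,x)=F(x,u,D_Ju)+\frac\mu2\big(S(u)^2-|D_Ju|^2\big)+\frac1\beta\cB\Big[\frac\alpha2u^2-gu\Big].
\end{equation}
For finite $J$ it depends only on the values of $u$ on the stencil. Let $X_1,\dots,X_N$ be independent and uniform in $\Omega$, and let $\E_N$ denote the average over these points. Put $\hL(u)=\E_N\ell(u,\cdot)$. Given a trial class $\cP\subset H^1(\Omega)$, a possibly random solver returns $\hu\in\cP$. We define
\[
\cE_{app}=\inf_{u\in\cP}\cL(u)-\cL(u^*),\qquad \cE_{opt}=\hL(\hu)-\inf_{u\in\cP}\hL(u).
\]
The symbol $\E$ refers to the sample and the solver. As usual, $\hu$ and the suprema below are assumed measurable.

For a function $u$, a vector field $p$ and $\tau>0$, the truncated error is given by
\[
e_\tau(u,p)^2=\E_X\min\big\{\tau,\ |u-u^*|^2+|p-\nabla u^*|^2\big\}.
\]
If $|(u^*,\nabla u^*)|\le R$ and $\tau\ge4R^2$, then $\|\clip_R(u,p)-(u^*,\nabla u^*)\|\le e_\tau(u,p)$. If in addition $|(u,\nabla u)|\le R$, then $e_\tau(u,\nabla u)$ is the normalized $H^1$ error. The analysis uses
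\[
Q(v)=v^2+|D_Jv|^2+S(v)^2,\qquad q(v)=\E_X\min\{\tau,Q(v)\}.
\]
Finally, let $\cV_T$ be the set of Lipschitz vector fields $\psi$ on $\overline\Omega$ with $|\psi_i|\le T$ and $|\partial_i\psi_i|\le T$ for all $i$.

\begin{Lemma}\label{basic}
Let (F) and (G) hold, $v\in H^1(\Omega)$ and $\psi\in\cV_T$.
\begin{enumerate}
\item[(1)] $\|E_Jv\|\le\|\nabla v-D_Jv\|$ and $\E_XS(v)^2\le\|\nabla v\|^2$. For $J=\infty$ equality holds, and $\E\hL(v)=\cL(v)$.
\item[(2)] $v(y)^2\le3Q(v)(x)$ for all $y$ in the stencil of $x$. Hence $(\Pi_{i,J}v)^2\le3Q(v)$ and $\cB[v^2]\le6d\kappa\,Q(v)$.
\item[(3)] $|\Delta_{i,j}\psi_i|\le2^{-j}T$ and $|\psi_i-M_{i,j}\psi_i|\le2^{-j}T$ for all $j\ge0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The first inequality in (1) is Poincar\'e's inequality on each $I_{i,J}$. The rest of (1) follows from orthogonality. Part (3) holds because $|I_{i,j}|\le2^{-j}$.

For (2), let $y$ be an endpoint of $I_{i,j}(x)$. Then
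\[
|v(y)-\Pi_{i,j}v(x)|\le2^{-j}|M_{i,j}\partial_iv(x)|\le\sum_{m\le j}2^{-m}|\Delta_{i,m}\partial_iv(x)| .
\]
On each $I_{i,m-1}$, the function $(\Pi_{i,m}-\Pi_{i,m-1})v$ is a hat function with slope $\Delta_{i,m}\partial_iv$. It is therefore bounded by $2^{-m}|\Delta_{i,m}\partial_iv|$, and
\[
|\Pi_{i,j}v(x)-v(x)|\le\sum_{j<m\le J}2^{-m}|\Delta_{i,m}\partial_iv(x)|+2^{-J}|E_{i,J}v(x)| .
\]
Since $\sum_{m\le J}4^{-m}+4^{-J}\le2$, we obtain $|v(y)|\le|v(x)|+\sqrt2\,S(v)(x)\le\sqrt{3Q(v)(x)}$.
\end{proof}

Next we introduce a family of expressions with mean zero. Call $\varphi=(\varphi_0,\dots,\varphi_d)$ \emph{admissible} if $\varphi_0\in L^2(\partial\Omega)$ and the following holds for each $i\ge1$: the functions $\varphi_i$ and $\partial_i\varphi_i$ lie in $L^2(\Omega)$, and on almost every chord in direction $e_i$, $\varphi_i$ is absolutely continuous and equals $\varphi_0$ at the endpoints. Given $\sigma,\psi\in\cV_T$, set
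\[
Z(\varphi)=\sum_{i=1}^d\Big[(\sigma_i-\mu\psi_i)\partial_i\varphi_i+\varphi_i\,\partial_i\sigma_i+\mu\sum_{j\ge0}(\Delta_{i,j}\psi_i)(\Delta_{i,j}\partial_i\varphi_i)\Big]-\cB[\varphi_0\,\sigma\cdot n].
\]
The functions $\varphi_1,\dots,\varphi_d$ need not agree inside $\Omega$. This freedom will let us truncate each direction separately.

\begin{Lemma}\label{null}
If $\varphi$ is admissible, then $\E_XZ(\varphi)=0$.
\end{Lemma}

\begin{proof}
The terms containing $\psi$ cancel in the mean by Parseval's identity. Integration along chords and \eqref{area} give $\int_\Omega\partial_i(\sigma_i\varphi_i)\,dx=\int_{\partial\Omega}\varphi_0\sigma_in_i\,ds$. Now sum over $i$.
\end{proof}

For $v\in H^1(\Omega)$ we write
\[
\xi_0(v)=Z\big(v|_{\partial\Omega},\Pi_{1,J}v,\dots,\Pi_{d,J}v\big).
\]
This function is linear in $v$ and has mean zero.

\begin{Proposition}\label{decomp}
Let (F) and (G) hold, $\sigma,\psi\in\cV_T$ and $\tau>0$. Put $\vartheta=\min\{d\kappa,1/\gamma\}$ and
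\begin{align*}
\cE_{reg}&=\|\nabla u^*-\psi\|^2+\|\sigma^*-\sigma\|^2+\|s^*-\dv\sigma\|^2+\vartheta\,\|b^*-\sigma\cdot n\|_\partial^2,\\
\cE_{sta}&=\sup_{v\in\cP-u^*}\Big[\frac\mu{16}q(v)-\E_N\Big(\xi_0(v)+\frac\mu4Q(v)\Big)\Big].
\end{align*}
Then
\[
\E\,e_\tau(\hu,D_J\hu)^2\le C\big(\cE_{app}+\cE_{reg}+dT^24^{-J}+\E\cE_{opt}\big)+\frac{32}\mu\,\E\cE_{sta}.
\]
\end{Proposition}

\begin{proof}
Let $v=u-u^*$ and $(s_J,\sigma_J)=\nabla_zF(x,u^*,D_Ju^*)$. The part of $\ell(u,x)-\ell(u^*,x)$ that is linear in $v$ is
\begin{align*}
\xi(v)={}&s_Jv+(\sigma_J-\mu D_Ju^*)\cdot D_Jv+\mu\sum_{j\le J}\Delta_j\nabla u^*\cdot\Delta_j\nabla v\\
&+\mu E_Ju^*\cdot E_Jv-\cB[b^*v].
\end{align*}
By (F), the remainder satisfies
\begin{equation}\label{remainder}
\frac\mu2Q(v)\le\ell(u,x)-\ell(u^*,x)-\xi(v)-\frac\gamma2\cB[v^2]\le\Lambda Q(v).
\end{equation}
With $b=b^*-\sigma\cdot n$, subtraction gives
\begin{align*}
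\xi(v)-\xi_0(v)={}&(s_J-\dv\sigma)v+\sum_i|I_{i,J}|\,\partial_i\sigma_i\,E_{i,J}v
+\big(\sigma_J-\sigma-\mu(D_Ju^*-\psi)\big)\cdot D_Jv\\
&+\mu\sum_{j\le J}\Delta_j(\nabla u^*-\psi)\cdot\Delta_j\nabla v+\mu E_Ju^*\cdot E_Jv-\cB[bv].
\end{align*}
The sum of all terms but the last is at most $\Theta\sqrt{Q(v)}$ in absolute value, where
\begin{align*}
\Theta={}&|s_J-\dv\sigma|+\sqrt d\,T2^{-J}+|\sigma_J-\sigma|+\mu|D_Ju^*-\psi|\\
&+\mu\Big(\sum_j|\Delta_j(\nabla u^*-\psi)|^2\Big)^{1/2}+\mu|E_Ju^*| .
\end{align*}
Since $1-M_J$ is an orthogonal projection, Lemma \ref{basic} gives
\begin{equation}\label{bias}
\|E_Ju^*\|\le\|\nabla u^*-D_Ju^*\|\le\|\nabla u^*-\psi\|+\sqrt d\,T2^{-J}.
\end{equation}
As $\nabla_zF$ is Lipschitz, it follows that $\|\Theta\|^2\le C(\cE_{reg}+dT^24^{-J})$.

Put $t=\gamma/2+\mu/(48d\kappa)$, so that $1/t\le C\vartheta$. By Young's inequality and Lemma \ref{basic}(2),
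\[
\Theta\sqrt{Q(v)}\le\frac\mu8Q(v)+\frac{2\Theta^2}\mu,\qquad
|\cB[bv]|\le\frac\gamma2\cB[v^2]+\frac\mu8Q(v)+\frac{\cB[b^2]}{4t}.
\]
Hence
\begin{equation}\label{compare}
|\xi(v)-\xi_0(v)|\le\frac\mu4Q(v)+\frac\gamma2\cB[v^2]+r,\qquad \E_Xr\le C(\cE_{reg}+dT^24^{-J}),
\end{equation}
where $r=2\Theta^2/\mu+\cB[b^2]/(4t)$ does not depend on $v$.

The lower bound in \eqref{remainder} and \eqref{compare} give
\[
\hL(u)-\hL(u^*)\ge\E_N\Big(\xi_0(v)+\frac\mu4Q(v)\Big)-\E_Nr .
\]
The upper bound in \eqref{remainder}, together with \eqref{compare}, Lemma \ref{null}, Lemma \ref{basic}(1) and \eqref{coercive}, gives for each fixed $u$
\[
\E\big[\hL(u)-\hL(u^*)\big]\le\Big(\Lambda+\frac\mu4\Big)\E_XQ(v)+\gamma\|v\|_\partial^2+\E_Xr\le C\big(\cL(u)-\cL(u^*)\big)+\E_Xr .
\]
Apply the first of these two estimates to $\hu$. For any fixed $\bar u\in\cP$ we obtain
\[
\frac\mu{16}q(\hu-u^*)\le\cE_{sta}+\cE_{opt}+\hL(\bar u)-\hL(u^*)+\E_Nr .
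\]
Take expectations, apply the second estimate to $\bar u$, and minimize over $\bar u$. The result follows from \eqref{bias} and $e_\tau(u,D_Ju)^2\le2q(u-u^*)+2\|D_Ju^*-\nabla u^*\|^2$.
\end{proof}

\section{Approximation Error}\label{sec:app}

The fields $\sigma$ and $\psi$ are not used by the method, so we may optimize over them. Define
\[
\cK(T)=\inf_{\sigma,\psi\in\cV_T}\cE_{reg}.
\]
For \eqref{model} we have $\sigma^*=\nabla u^*$. If $u^*\in W^{2,\infty}$ has first and second derivatives bounded by $T$, the choice $\sigma=\psi=\nabla u^*$ gives $\cK(T)=0$. In general the following holds.

\begin{Lemma}\label{density}
Under (F), $\cK(T)\to0$ as $T\to\infty$.
\end{Lemma}

\begin{proof}
Smooth fields are dense in $L^2$, which takes care of $\psi$. Consider the subspace $W$ of $L^2(\Omega)^d\times L^2(\Omega)\times L^2(\partial\Omega)$ formed by the triples $(\sigma,\dv\sigma,\sigma\cdot n)$ with $\sigma$ smooth on $\R^d$. Let $(p,v,c)$ be orthogonal to $W$. Fields supported in $\Omega$ show that $v\in H^1(\Omega)$ and $p=\nabla v$. General fields then show that $c=-v|_{\partial\Omega}$. By \eqref{EL}, $(\sigma^*,s^*,b^*)$ is orthogonal to every such triple. It therefore lies in the closure of $W$.
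\end{proof}

In the rest of this section, constants may depend on $d$, $\Omega$, the data and the functions being approximated, but not on $\epsilon$. The next lemma combines Fourier truncation with the standard emulation of squaring by a second difference of $\rho$; see, for example, \cite{GR}. We include it because the penalty requires extra accuracy on the boundary.

\begin{Lemma}\label{approx}
Let $u\in H^2(\Omega)$, $\phi\in H^1(\Omega)$ and $0<\epsilon\le\frac12$. There is a network
\[
\bar u\in\cN_\rho\big(C\log(1/\epsilon),\ C\epsilon^{-d}\log(1/\epsilon),\ \epsilon^{-C}\big)
\]
with $\|\bar u-u-\epsilon\phi\|_{H^1}\le C\epsilon$ and $\|\bar u-u-\epsilon\phi\|_\partial\le C\epsilon^{3/2}$.
\end{Lemma}

\begin{proof}
Extend $u$ and $\phi$ to $2\pi$-periodic functions of the same regularity. Truncate the Fourier series of $u+\epsilon\phi$ to $|k|\le1/\epsilon$. The error is $O(\epsilon)$ in $H^1$ and $O(\epsilon^2)$ in $L^2$. By the trace inequality $\|v\|_\partial^2\le C\|v\|\,\|v\|_{H^1}$, it is $O(\epsilon^{3/2})$ on the boundary. The truncated series has $O(\epsilon^{-d})$ terms with bounded coefficients. So it suffices to approximate $\cos t$ on $|t|\le C/\epsilon$, in $C^1$, to within a prescribed power of $\epsilon$, with $O(\log(1/\epsilon))$ layers of bounded width and weights at most $\epsilon^{-C}$.

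Set $c_0=1-(2^{-m}t)^2/2$ and $c_{j+1}=2c_j^2-1$. If $|t|\le2^m$, then $|c_j|\le1$ and
\[
c_m=\cos\big(2^{m+1}\arcsin(2^{-m-1}t)\big).
\]
This differs from $\cos t$ by $O(4^{-m}\epsilon^{-3})$ in $C^1$, so we take $m=\lceil C\log(1/\epsilon)\rceil$. Now replace each squaring by
\[
s\mapsto\frac{\rho(1+\eta s)-2\rho(1)+\rho(1-\eta s)}{\eta^2\rho''(1)},
\]
which is $s^2+O(\eta^2)$ in $C^1([-2,2])$. By the chain rule, this changes $c_m$ by at most $C^m\eta^2$ in $C^1$, as long as that quantity is below $1$. Taking $\eta$ to be a large power of $\epsilon$ completes the proof.
\end{proof}

To state rates for \eqref{model}, we assume the following.
\begin{itemize}
\item[(A)] $\partial\Omega$ is smooth, $f,w\in L^\infty(\Omega)$, $w\ge c_w>0$, and $g$ is Lipschitz.
\end{itemize}
In the \emph{Robin case}, which includes the Neumann case, $\alpha$ and $\beta$ are fixed and $u^\circ=u^*$. In the \emph{Dirichlet case}, $\alpha=1$, $g=0$, $\beta=\epsilon$, and $u^\circ$ solves $-\triangle u+wu=f$ with zero boundary values. In both cases $u^\circ\in W^{2,p}(\Omega)$ for every $p<\infty$ \cite[Section 2.4]{Grisvard}.

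\begin{Corollary}\label{apperror}
Let (A) hold, $\delta>0$ and $0<\epsilon\le\frac12$. There is a constant $C_2$, independent of $\epsilon$, such that if $\cP=\cN_\rho(\cD,\fn,B)$ with
\begin{equation}\label{size}
\cD\ge C_2\log(1/\epsilon),\qquad \fn\ge C_2\epsilon^{-d}\log(1/\epsilon),\qquad B\ge\epsilon^{-C_2},
\end{equation}
then in both cases $\cE_{app}+\cK(\epsilon^{-\delta/2})+\|u^*-u^\circ\|_{H^1}^2\le C_\delta\,\epsilon^2$.
\end{Corollary}

\begin{proof}
Put $T=\epsilon^{-\delta/2}$ and $p=2+4/\delta$, so that $T^{2-p}=\epsilon^2$. We use Lipschitz truncation \cite[Section 6.6.3]{EG}: a function $v\in W^{1,p}(\R^d)$ agrees with a function of $W^{1,\infty}$ norm at most $T$ outside a set of measure at most $CT^{-p}\|v\|_{W^{1,p}}^p$. Apply this to an extension of $\nabla u^\circ$. By H\"older's inequality on the exceptional set, we obtain $\sigma\in\cV_T$ with
\[
\|\nabla u^\circ-\sigma\|_{H^1}^2\le CT^{2-p}=C\epsilon^2 .
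\]
Take $\psi=\sigma$. In the Robin case, the trace theorem now gives $\cE_{reg}\le C\epsilon^2$. Lemma \ref{approx} with $\phi=0$ and \eqref{coercive} give $\cE_{app}\le C\epsilon^2$.

In the Dirichlet case we complete the square as in \cite[Lemma 3.3]{JLLWY}. By Green's formula, $2\cL(u)$ differs by a constant from
\[
\mathcal R(u)=\|\nabla(u-u^\circ)\|^2+\|\sqrt w\,(u-u^\circ)\|^2+\epsilon^{-1}\|u+\epsilon\,\partial_nu^\circ\|_\partial^2 .
\]
Choose $\phi\in H^1(\Omega)$ with trace $-\partial_nu^\circ$. Lemma \ref{approx} gives $\bar u\in\cP$ with $\mathcal R(\bar u)\le C\epsilon^2$. Hence $\cE_{app}\le C\epsilon^2$ and $\mathcal R(u^*)\le C\epsilon^2$, and in particular $\|u^*-u^\circ\|_{H^1}\le C\epsilon$. Moreover $s^*=\triangle u^\circ+w(u^*-u^\circ)$ and $b^*=-u^*/\epsilon$. Since $\vartheta\le\epsilon$, we have $\vartheta\|b^*-\partial_nu^\circ\|_\partial^2\le\mathcal R(u^*)$. The triangle inequality gives $\cE_{reg}\le C\epsilon^2$.
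\end{proof}

\section{Statistical Error}\label{sec:sta}

Throughout this section (G) holds and $\sigma,\psi\in\cV_T$ are fixed. The function $\xi_0(v)$ has mean zero. The danger is that it could be negative on most of $\Omega$ and compensate on a set too small to be sampled. The following lemma excludes this for every $v\in H^1(\Omega)$.

\begin{Lemma}\label{key}
There is $C_1$ such that, with $K=C_1d^{3/2}\kappa T$, every $v\in H^1(\Omega)$ and $\tau>0$ satisfy
\begin{equation}\label{keybounds}
|\xi_0(v)|\le K\sqrt{Q(v)},\qquad
\Big|\E_X\big[\xi_0(v)\,\mathbf 1_{\{Q(v)\le\tau\}}\big]\Big|\le\frac K{\sqrt\tau}\,q(v).
\end{equation}
\end{Lemma}

\begin{proof}
Write $Q=Q(v)$, $\bar Q=\min\{\tau,Q\}$ and $q=\E_X\bar Q$. By Lemma \ref{basic}(3) and (G), every admissible $\varphi$ satisfies
\begin{equation}\label{Zbound}
|Z(\varphi)|\le CT\sum_{i=1}^d\Big[|\partial_i\varphi_i|+|\varphi_i|+\Big(\sum_j(\Delta_{i,j}\partial_i\varphi_i)^2\Big)^{1/2}+\sqrt d\,\kappa\sum_\pm|\varphi_0(y_i^\pm)|\Big].
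\end{equation}
With Lemma \ref{basic}(2), this gives the first inequality. For the second, we construct an admissible $\varphi$ such that
\begin{equation}\label{goal}
Z(\varphi)=\xi_0(v)\ \text{ on }\{Q\le\tau\},\qquad \|Z(\varphi)\|\le K\sqrt q .
\end{equation}
This suffices. Indeed, $\E_X\mathbf 1_{\{Q>\tau\}}\le q/\tau$, so Lemma \ref{null} and the Cauchy--Schwarz inequality give
\[
\big|\E_X[\xi_0(v)\mathbf 1_{\{Q\le\tau\}}]\big|=\big|\E_X[Z(\varphi)\mathbf 1_{\{Q>\tau\}}]\big|\le K\sqrt q\,\sqrt{q/\tau}.
\]

\emph{Construction.} Let $\varphi_0=\clip_{\sqrt{3\tau}}(v|_{\partial\Omega})$. For $1\le j\le J$, let $\chi_{i,j}$ be the indicator of the set where $\sum_{m=1}^j(\Delta_{i,m}\partial_iv)^2\le\tau$. By \eqref{second}, $\chi_{i,j}$ is constant on each $I_{i,j-1}$. Define
\[
\varphi_i=\Pi_{i,0}\varphi_0+\sum_{j=1}^J\chi_{i,j}\,(\Pi_{i,j}-\Pi_{i,j-1})v ,
\]
where $\Pi_{i,0}\varphi_0$ interpolates $\varphi_0$ affinely along the chords. Each hat function in the expansion of $v$ is either kept whole or discarded. So the series converges in $H^1$ of almost every chord, $\varphi_i=\varphi_0$ at the endpoints, and
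\[
\Delta_{i,0}\partial_i\varphi_i=\frac{\varphi_0(y_i^+)-\varphi_0(y_i^-)}{h_i},\qquad
\Delta_{i,j}\partial_i\varphi_i=\chi_{i,j}\,\Delta_{i,j}\partial_iv\quad(1\le j\le J).
\]
The components with $j>J$ vanish.

Suppose $Q(x)\le\tau$. Then all $\chi_{i,j}(x)$ equal $1$, and $\varphi_0(y_i^\pm)=v(y_i^\pm)$ by Lemma \ref{basic}(2). Thus $\varphi_i$ and $\Pi_{i,J}v$ have the same value at $x$, and their derivatives have the same Haar components at $x$. This proves the identity in \eqref{goal} almost everywhere.

\emph{Estimates.} The definitions and Lemma \ref{basic}(2) give, at almost every $x$,
\[
\varphi_0(y_i^\pm)^2\le3\bar Q,\qquad \sum_{j\ge1}(\Delta_{i,j}\partial_i\varphi_i)^2\le\bar Q,\qquad
|\varphi_i|\le\Big(\sqrt3+\sum_{j\ge1}2^{-j}\Big)\bar Q^{1/2}.
\]
In particular, $\|\varphi_0\|_\partial^2=\E_X\cB[\varphi_0^2]\le6d\kappa q$. The component with $j=0$ can be large on short chords, so we bound it only in the mean. For $y\in\partial\Omega$, let $h_i(y)$ be the length of the chord ending at $y$. By \eqref{area} and (G),
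\[
\|\Delta_{i,0}\partial_i\varphi_i\|^2\le2\,\E_X\frac{\varphi_0(y_i^+)^2+\varphi_0(y_i^-)^2}{h_i^2}
=\frac2{|\Omega|}\int_{\partial\Omega}\varphi_0^2\,\frac{|n_i|}{h_i}\,ds\le12d\kappa^2q .
\]
Consequently
\[
\|\partial_i\varphi_i\|^2=\E_X\sum_j(\Delta_{i,j}\partial_i\varphi_i)^2\le13d\kappa^2q .
\]
So $\varphi$ is admissible, and each bracket in \eqref{Zbound} has norm at most $C\kappa\sqrt{dq}$. This proves the inequality in \eqref{goal}.
\end{proof}

From now on assume that $\tau\ge1$ and $K\le\mu\sqrt\tau/64$. We pass to the bounded functions
\[
a_v=\min\Big\{\xi_0(v)+\frac\mu8Q(v),\ \frac{\mu\tau}4\Big\},\qquad\text{and set}\quad\lambda=\frac1{2\mu\tau}.
\]

\begin{Lemma}\label{surrogate}
For all $v,v'\in H^1(\Omega)$:
\begin{enumerate}
\item[(1)] $|a_v|\le\mu\tau/4$, and $a_v=\mu\tau/4$ wherever $Q(v)\ge3\tau$;
\item[(2)] $\xi_0(v)+\frac\mu4Q(v)\ge a_v+\lambda a_v^2$ and $\E_X(a_v-\lambda a_v^2)\ge\frac\mu{16}q(v)$;
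\item[(3)] $|a_v-a_{v'}|\le\mu\sqrt{\tau\,Q(v-v')}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We keep the notation $Q,\bar Q,q$. Where $Q\le\tau$, the first bound in \eqref{keybounds} gives $|\xi_0(v)+\mu Q/8|\le\frac9{64}\mu\sqrt{\tau Q}$, so that $a_v=\xi_0(v)+\mu Q/8$. Where $Q>\tau$, it gives $\xi_0(v)+\mu Q/8\ge\frac7{64}\mu Q$. This proves (1). It also shows that $|a_v|\le\frac\mu4(\tau\bar Q)^{1/2}$, that is,
\[
\lambda a_v^2\le\frac\mu{32}\bar Q .
\]
The first claim in (2) follows, since $\xi_0(v)+\mu Q/4\ge a_v+\mu Q/8$. We have also shown that $a_v\ge\xi_0(v)\mathbf 1_{\{Q\le\tau\}}+\frac7{64}\mu\bar Q$. The second bound in \eqref{keybounds} then gives $\E_Xa_v\ge\frac3{32}\mu q$, and the second claim in (2) follows.

For (3), fix $x$ and let $v_t=v+t(v'-v)$. The polynomial $t\mapsto\xi_0(v_t)+\mu Q(v_t)/8$ has derivative bounded by
\[
\Big(K+\frac\mu4\sqrt{Q(v_t)}\Big)\sqrt{Q(v-v')}.
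\]
By (1), $Q(v_t)<3\tau$ wherever this polynomial is below $\mu\tau/4$. Integrating in $t$ gives (3).
\end{proof}

We consider three kinds of trial classes, each with its complexity $\cH$.
\begin{itemize}
\item[(P1)] $\cP=\cN_\rho(\cD,\fn,B)$ and $J\le\infty$. Here $\cH=\fn\cD\log(2d\fn BN)$.
\item[(P2)] $\cP\subset H^1(\Omega)\cap C(\overline\Omega)$ has pseudo-dimension at most $V\ge1$, and $J<\infty$. Here $\cH=V(J+\log(2d\kappa N))$.
\item[(P3)] $\cP\subset H^1(\Omega)$ is finite and $J\le\infty$. Here $\cH=\log(2|\cP|)$.
\end{itemize}

\begin{Lemma}\label{cover}
Let $\mathcal C$ be the least size of a $(\mu\tau/N)$-net, for the maximum norm, of the set of vectors $(a_v(X_k))_{k\le N}$ with $v\in\cP-u^*$. In each of the cases (P1)--(P3), $\E\log\mathcal C\le C\cH$.
\end{Lemma}

\begin{proof}
Case (P3) is immediate. By Lemma \ref{surrogate}(3), two vectors are close enough if $Q(v-v')\le\tau/N^2$ at every $X_k$.

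In case (P1), suppose that two networks differ by at most $\eta$ in the norm of Lemma \ref{net}. Lemma \ref{basic}(3), applied to the gradient of their difference, gives $Q(v-v')\le5d\eta^2$. Take $\eta=1/(3\sqrt d\,N)$ in Lemma \ref{net}.

In case (P2), let $R=3\sqrt\tau$. Replacing $v$ by $\clip_Rv$ does not change $a_v(x)$. This is clear if no value on the stencil changes. Otherwise both functions have $Q\ge3\tau$ at $x$ by Lemma \ref{basic}(2), and Lemma \ref{surrogate}(1) applies.

Let $h_*=\min_{i,k}h_i(X_k)$. If two functions differ by at most $\eta$ on the $N(d(J+2)+1)$ stencil points, then \eqref{second} shows that their difference has $Q\le Cd\,4^J\eta^2/h_*^2$ at every $X_k$. We may thus take $\eta$ to be a small constant times $\sqrt\tau\,h_*2^{-J}/(\sqrt d\,N)$. Lemma \ref{pdim} gives
\[
\log\mathcal C\le CV\big(J+\log(2dN/h_*)\big).
\]
By \eqref{area}, $\E_Xh_i^{-1}\le|\partial\Omega|/(2|\Omega|)=\frac12\E_X\cB[1]\le d\kappa$. Hence $\E h_*^{-1}\le Nd^2\kappa$, and Jensen's inequality finishes the proof.
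\end{proof}

\begin{Theorem}\label{sta}
Let (G) hold, $T\ge1$, $\sigma,\psi\in\cV_T$ and $\tau\ge C_0d^3\kappa^2T^2$, where $C_0=\max\{1,(64C_1/\mu)^2\}$. In each of the cases (P1)--(P3),
\[
\E\cE_{sta}\le C\,\frac{\tau\cH}N .
\]
\end{Theorem}

\begin{proof}
The choice of $C_0$ ensures $\tau\ge1$ and $K\le\mu\sqrt\tau/64$. By Lemma \ref{surrogate}(2),
\[
\cE_{sta}\le\sup_v\big[\E_X(a_v-\lambda a_v^2)-\E_N(a_v+\lambda a_v^2)\big].
\]
Let $\E_N'$ be the average over an independent copy of the sample, and let $\varepsilon_k$ be independent random signs. Jensen's inequality and symmetrization give
\begin{align*}
\E\cE_{sta}&\le\E\sup_v\big[(\E_N'-\E_N)a_v-\lambda(\E_N'+\E_N)a_v^2\big]\\
&\le2\,\E\sup_v\frac1N\sum_{k=1}^N\big(\varepsilon_ka_v(X_k)-\lambda a_v(X_k)^2\big).
\end{align*}
Condition on the sample. Since $2\lambda|a_v|\le1$, passing to the net of Lemma \ref{cover} changes the last supremum by at most $2\mu\tau/N$. For any fixed vector $(a_k)$, the inequality $\cosh t\le e^{t^2/2}$ gives
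\[
\E_\varepsilon\exp\Big(2\lambda\sum_k(\varepsilon_ka_k-\lambda a_k^2)\Big)\le1 .
\]
The expected maximum over the net is therefore at most $\log\mathcal C/(2\lambda N)$. Altogether, $\E\cE_{sta}\le2\mu\tau(2+\E\log\mathcal C)/N$, and Lemma \ref{cover} applies.
\end{proof}

\section{Convergence Rate for the Ritz Method}\label{sec:rate}

\begin{Theorem}\label{main}
Let (F) and (G) hold. Let $\cP$ and $\cH$ be as in one of the cases (P1)--(P3), and use the loss \eqref{loss} with $4^J\ge N$. There are constants $C_0$ and $C$, depending only on $\mu$ and $\Lambda$, such that for all $T\ge1$ and $\tau\ge C_0d^3\kappa^2T^2$,
\begin{equation}\label{oracle}
\E\,e_\tau(\hu,D_J\hu)^2\le C\Big(\cE_{app}+\E\cE_{opt}+\cK(T)+\frac{\tau\cH}N\Big).
\end{equation}
In case (P1), $D_J\hu$ may be replaced by $\nabla\hu$ if
\begin{equation}\label{levels}
2^J\ge\sqrt N\,(10\fn B)^{2\cD}.
\end{equation}
\end{Theorem}

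\begin{Remark}
The method uses neither $T$ nor $\tau$. Case (P3) gives a way to choose the architecture from data. Train any $m$ networks, of any depths and widths, and select the one with the smallest loss \eqref{loss} on a fresh sample. Conditionally on the training, \eqref{oracle} holds with $\cE_{opt}=0$, with $\cH=\log(2m)$, and with $\cE_{app}$ equal to the excess energy of the best candidate.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{main}]
Combine Proposition \ref{decomp} with Theorem \ref{sta}, note that $dT^24^{-J}\le\tau/N$, and minimize over $\sigma,\psi\in\cV_T$. Under \eqref{levels}, Lemma \ref{net} gives $|D_J\hu-\nabla\hu|^2\le d/N\le\tau/N$, which proves the last assertion.
\end{proof}

\begin{Corollary}\label{consistent}
Fix an energy and a domain satisfying (F) and (G). For each $N$, let $\cP_N$ and $J_N$ be as in Theorem \ref{main}. If $\cE_{app}$, $\E\cE_{opt}$ and $\cH/N$ tend to zero, then $\E\,e_\tau(\hu,D_{J_N}\hu)^2\to0$ for every $\tau>0$.
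\end{Corollary}

\begin{proof}
The error $e_\tau$ increases with $\tau$. Apply \eqref{oracle} at the level $\max\{\tau,C_0d^3\kappa^2T^2\}$. It shows that the upper limit is at most $C\cK(T)$ for every $T\ge1$. Now use Lemma \ref{density}.
\end{proof}

\begin{Theorem}\label{rates}
Consider \eqref{model} under (A), in the Robin or the Dirichlet case. Fix $\delta>0$ and $R\ge\sup_\Omega|(u^\circ,\nabla u^\circ)|$, and let $0<\epsilon\le\frac12$. Let $\cP=\cN_\rho(\cD,\fn,B)$ satisfy \eqref{size}, let $J$ satisfy \eqref{levels}, and suppose that
\[
N\ge\epsilon^{-2-\delta}\,\fn\cD\log(2d\fn BN),\qquad \E\cE_{opt}\le\epsilon^2 .
\]
Then
\[
\E\,\big\|\clip_R(\hu,\nabla\hu)-(u^\circ,\nabla u^\circ)\big\|^2\le C\epsilon^2,
\]
where $C$ depends only on $d$, $\Omega$, the data, $\delta$ and $R$. For the smallest networks allowed by \eqref{size} and all small $\epsilon$, one may take $N=\lceil\epsilon^{-(d+2+2\delta)}\rceil$ and $J=O(\log^2(1/\epsilon))$.
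\end{Theorem}

\begin{proof}
Take $T=\epsilon^{-\delta/2}$ and $\tau=\max\{4R^2,C_0d^3\kappa^2T^2\}$. Then $\tau\cH/N\le C\epsilon^2$. Theorem \ref{main} and Corollary \ref{apperror} give $\E\,e_\tau(\hu,\nabla\hu)^2\le C\epsilon^2$. For vectors $z,z^*,z^\circ$ with $|z^\circ|\le R$,
\[
|\clip_Rz-z^\circ|^2\le\min\{4R^2,|z-z^\circ|^2\}\le2\min\{\tau,|z-z^*|^2\}+2|z^*-z^\circ|^2 .
\]
Apply this to the values and gradients of $\hu$, $u^*$ and $u^\circ$, and use $\|u^*-u^\circ\|_{H^1}\le C\epsilon$. For the smallest networks and $N$ polynomial in $1/\epsilon$, we have $\cH=O(\epsilon^{-d}\log^3(1/\epsilon))$. This gives the last assertion.
\end{proof}

The exponent $d+2$ is the one obtained for DRM at smoothness two in \cite{LCLYB}, under a uniform bound on the gradients of the trial class. We do not claim that it is minimax. The last proposition shows that both the change of quadrature and the truncation are needed. Its first part is a simple instance of the overfitting observed in \cite{RTOP}.

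\begin{Proposition}\label{sharp}
(1) There are a Neumann problem \eqref{model} on $(0,1)^d$ with $u^*\in W^{2,\infty}$, and tanh networks $u_N$ with one neuron and weights at most $N^3$, with the following property. The usual sampled Ritz energy prefers $u_N$ to $u^*$ with probability tending to one, although $\liminf_Ne_1(u_N,\nabla u_N)>0$.

(2) Let $1\le V\le m$ be integers and $\tau>0$. Consider any random loss that depends on $u$ only through its germs at a random set of at most $m$ points, where this set does not depend on $u$. There are a class $\cP\subset H^1(\Omega)$ with $u^*\in\cP$ and $|\cP|=2^V$, and an exact minimizer $\hu$ of the loss over $\cP$, such that
\[
\E\,\E_X\min\{\tau,|\hu-u^*|^2\}\ge\frac{\tau V}{16m}.
\]
\end{Proposition}

\begin{proof}
(1) Take $w=1$, $g=0$, $f=\operatorname{sign}(x_1-\frac12)$ and $u_N=\tanh(N^3(x_1-\frac12))$. The solution depends only on $x_1$ and lies in $W^{2,\infty}$, so $u^*\ne f$. Up to an additive constant, the usual loss is $\frac12\E_N(|\nabla u|^2+(u-f)^2)$. At $u^*$ it tends to a positive limit. With probability at least $1-2/N$, no sample has $|x_1-\frac12|<N^{-2}$, and then the loss at $u_N$ is $O(N^6e^{-4N})$. Finally, $u_N\to f$ almost everywhere.

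(2) Choose $4m$ disjoint open subsets of $\Omega$, each of measure $|\Omega|/(4m)$. The probabilities that they contain one of the points sum to at most $m$. So we can choose $V$ of them, each of which is missed with probability at least $\frac12$. In the $k$th chosen set, take a smooth, compactly supported function $\zeta_k$ that equals $\sqrt\tau$ on half of its measure. Let
\[
\cP=\Big\{u^*+\sum_{k\in A}\zeta_k:\ A\subset\{1,\dots,V\}\Big\}.
\]
Take any minimizer and add to $A$ the indices of all missed sets. The loss does not change, and each missed set contributes at least $\tau/(8m)$ to the error.
\end{proof}

For the loss \eqref{loss} we have $m=N(d(J+2)+1)$. Thus, in the worst case over finite classes and minimizers, the term $\tau\cH/N$ in \eqref{oracle} is optimal up to the size of the stencil. Since $\tau$ is arbitrary in part (2), no rule of this kind satisfies the same inequality for the untruncated error.

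\section{Conclusions and Extensions}\label{sec:end}

After a term of mean zero is added to its loss, the deep Ritz method has the same kind of sample requirement as least squares regression: the number of samples must exceed the complexity of the trial class. The steepness of the networks and the boundary penalty no longer multiply the statistical error, and convergence holds for every $H^1$ minimizer. The price is a larger number of function values per sample, the computation of chords and normals, and an error measure that discounts large errors on very small sets.

Three questions remain. The factor $d^3$ in the truncation level comes from treating the directions one at a time and may be reducible. Our proof uses pointwise strong convexity, so it does not cover elasticity or nonconvex energies. Finally, we have not studied how the square function affects training, either theoretically or numerically.

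\begin{thebibliography}{99}\small

\bibitem{AB} M. Anthony and P. L. Bartlett, \emph{Neural Network Learning: Theoretical Foundations}, Cambridge University Press, 1999.

\bibitem{BBMPZ} S. Baharlouei, I. Brevis, R. Menezes, D. Pardo, and K. G. van der Zee, \emph{Exact integration of ReLU-type neural networks for solving PDEs}, arXiv:2611.34085.

\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res., 20 (2019).

\bibitem{BG04} H.-J. Bungartz and M. Griebel, \emph{Sparse grids}, Acta Numer., 13 (2004), pp. 147--269.

\bibitem{BG70} D. L. Burkholder and R. F. Gundy, \emph{Extrapolation and interpolation of quasi-linear operators on martingales}, Acta Math., 124 (1970), pp. 249--304.

\bibitem{DJLLY} C. Duan, Y. Jiao, Y. Lai, X. Lu, and Z. Yang, \emph{Convergence rate analysis for deep Ritz method}, arXiv:2103.13330.

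\bibitem{EYu} W. E and B. Yu, \emph{The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems}, Commun. Math. Stat., 6 (2018), pp. 1--12.

\bibitem{EKKRV} F. Erg\"un, S. Kannan, S. R. Kumar, R. Rubinfeld, and M. Viswanathan, \emph{Spot-checkers}, J. Comput. System Sci., 60 (2000), pp. 717--751.

\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{Grisvard} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{GM} P. D. Gr\"unwald and N. A. Mehta, \emph{Fast rates for general unbounded loss functions: from ERM to generalized Bayes}, J. Mach. Learn. Res., 21 (2020).

\bibitem{GR} I. G\"uhring and M. Raslan, \emph{Approximation rates for neural networks with encodable weights in smoothness spaces}, Neural Networks, 134 (2021), pp. 107--130.

\bibitem{JR} M. Jha and S. Raskhodnikova, \emph{Testing and reconstruction of Lipschitz functions with applications to data privacy}, SIAM J. Comput., 42 (2013), pp. 700--731.

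\bibitem{JLLWY} Y. Jiao, Y. Lai, Y. Lo, Y. Wang, and Y. Yang, \emph{Error analysis of deep Ritz methods for elliptic equations}, arXiv:2107.14478.

\bibitem{JWYZ} Y. Jiao, P. Wu, J. Z. Yang, and P. Zhang, \emph{Error analysis of deep learning}, arXiv:2611.23321.

\bibitem{KM} M. Karpinski and A. Macintyre, \emph{Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks}, J. Comput. System Sci., 54 (1997), pp. 169--176.

\bibitem{Langer} A. Langer, \emph{Non-uniqueness of solutions in neural variational methods}, arXiv:2605.08877.

\bibitem{LiYing} H. Li and L. Ying, \emph{A semigroup method for high dimensional elliptic PDEs and eigenvalue problems based on neural networks}, J. Comput. Phys., 453 (2022).

\bibitem{LRS} T. Liang, A. Rakhlin, and K. Sridharan, \emph{Learning with square loss: localization through offset Rademacher complexity}, in Conference on Learning Theory, 2015.

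\bibitem{LLW} J. Lu, Y. Lu, and M. Wang, \emph{A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic equations}, arXiv:2101.01708.

\bibitem{LCLYB} Y. Lu, H. Chen, J. Lu, L. Ying, and J. Blanchet, \emph{Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality}, arXiv:2110.06897.

\bibitem{Makridakis} C. G. Makridakis, \emph{Variational principles and machine learning: a numerical analysis and PDE perspective}, arXiv:2611.34314.

\bibitem{Mendelson} S. Mendelson, \emph{Learning without concentration}, J. ACM, 62 (2015).

\bibitem{MZ} J. M\"uller and M. Zeinhofer, \emph{Error estimates for the deep Ritz method with boundary penalty}, arXiv:2103.01007.

\bibitem{RTOP} J. A. Rivera, J. M. Taylor, \'A. J. Omella, and D. Pardo, \emph{On quadrature rules for solving partial differential equations using neural networks}, arXiv:2111.00217.

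\bibitem{TP} J. M. Taylor and D. Pardo, \emph{Stochastic quadrature rules for solving PDEs using neural networks}, arXiv:2504.11976.

\bibitem{XLH} X. Xu, Y. Li, and Z. Huang, \emph{Refined generalization analysis of the deep Ritz method and physics-informed neural networks}, arXiv:2401.12526.

\end{thebibliography}
\end{document}
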